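\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=28truemm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{On the tail dependence of minimum information copulas under fixed Kendall's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bivariate copula of maximum Shannon entropy with a given Kendall's $\tau$ has no tail dependence. Sukeda and Sei suggested that Tsallis entropy might remove this defect. We show that the answer depends on the dimension $d$. For an $f$-divergence with a strictly convex, continuously differentiable, doubling generator, some nondegenerate Kendall matrix has a tail dependent minimum information copula if and only if $\int_1^\infty\{f'(\infty)-f'(y)\}^{d-1}\dd y<\infty$. For Tsallis entropy of order $q$ the condition reads $q<(d-2)/(d-1)$. When it fails, every minimizer has a bounded density. When it holds and all pairs share a Kendall's $\tau$ close to one, the Tsallis minimizer is unique and puts positive mass on the diagonal. The same is true for any fixed $q<1$ and $\tau\in(0,1)$ once $d$ is large, and the tail dependence coefficient is then $\sqrt{1+3\tau}-1+O(1/d)$.
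\end{abstract}

\section{Introduction}

In risk analysis, a few rank correlations are often all that is known about the dependence between variables. The maximum entropy principle completes this knowledge by selecting the least informative copula that agrees with it. The risks of interest, however, are usually joint extremes. It is therefore important to know whether the principle can produce tail dependence when it has not been told to.

Meeuwissen and Bedford~\cite{MB} introduced the minimum information copula for Spearman's $\rho$. Bedford and Wilson~\cite{BW} allowed general expectation constraints, and Piantadosi et al.~\cite{PHB} and Kojadinovic and Martini~\cite{KM} treated checkerboard copulas in higher dimensions. Butucea et al.~\cite{BDDF} prescribed the diagonal section, so that the tail behaviour is part of the input. Pougaza and Mohammad-Djafari~\cite{PM} derived copulas from Tsallis and R\'enyi entropies under marginal constraints.

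Sukeda and Sei~\cite{SS1} fixed Kendall's $\tau$, which makes the problem non-convex, and called the checkerboard solution MICK. They later identified the continuous bivariate solution as the Frank copula~\cite{SS2}; the same variational problem describes Mallows permutations~\cite{Starr,SW}. For two stock indices with $\tau=0.802$, they observed a lower tail dependence of $0.812$ at the $1\%$ level, against $0.112$ for the fitted MICK. They closed by proposing higher dimensions and Tsallis or R\'enyi entropies for further study, the latter as a possible source of tail dependence. To our knowledge this question has remained open.

\subsection{Our contribution}

We find that, for entropies of positive order, tail dependence requires both extensions at once.

First, we determine which information measures can produce tail dependence from a Kendall matrix (Theorem~\ref{thm:1}). The result covers every dimension and every $f$-divergence satisfying the regularity assumptions of Section~2.2. In two dimensions, no Tsallis or R\'enyi entropy of order $q>0$ does so, for any $\tau\in(-1,1)$. In three dimensions, every order $q<1/2$ does. The mechanism is that part of the mass condenses on an increasing curve joining two corners of the cube.

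Secondly, for Tsallis entropy with $q<(d-2)/(d-1)$, we prove that the tail dependent solution is unique on an open set of strongly positive Kendall matrices, and we describe it (Theorem~\ref{thm:2}).

Thirdly, for any fixed $q<1$ and any common Kendall's $\tau\in(0,1)$, we prove uniqueness and tail dependence in all sufficiently high dimensions (Theorem~\ref{thm:3}). The limiting coefficient $\sqrt{1+3\tau}-1$ does not depend on $q$.

Singular parts of entropy maximizers are known in convex problems: see Borwein and Lewis~\cite{BL} for moment constraints, and Terj\'ek and Gonz\'alez-S\'anchez~\cite{TG} for regularized optimal transport. Carrillo et al.~\cite{CDDFH,CDFL} studied concentration at a point for fast diffusion with an interaction energy. From this literature we take the idea of excluding concentration by the non-integrability of a negative power of a potential. Here the constraint is non-convex, all margins are prescribed, and the location of the singular part is unknown. We handle this by using the rank invariance of Kendall's $\tau$ to compute the multipliers of the margins, and by an induction over scales that forces condensation.

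\subsection{Paper organization}

Section~2 recalls rank correlations and information measures. Section~3 states the optimization problems and gives the three main results. Section~4 compares the solutions with MICK, and Section~5 lists what remains open. Two proofs are placed in the appendices.

\section{Rank correlations and information measures}

\subsection{Copulas and dependences}

Let $d\ge2$, $Q=[0,1]^d$ and $N=d(d-1)/2$. We identify a copula $C$ with its probability measure $\mu$ on $Q$, and write $\Pi$ and $M$ for the uniform and comonotone copulas. Subscripts $i$ and $ij$ denote margins. An absolutely continuous measure and its density share one symbol. The Lebesgue decomposition of $\mu$ is
\[
\mu=\nu+\kappa,\qquad \nu=c\dd x ,
\]
and $\sigma_i=1-\nu_i$ is the $i$th marginal density of the singular part $\kappa$. We write $\dd x_{-i}$ for integration over a slice on which $x_i$ is fixed. A measure is \emph{comonotone} if its support is totally ordered coordinatewise.

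For a finite measure $\eta$ with continuous marginal distribution functions $F_i$, put
\begin{align*}
g^\eta_{ij}(u,v)&=\eta\{x:(x_i-u)(x_j-v)<0\}=F_i(u)+F_j(v)-2\eta\{x_i\le u,\ x_j\le v\},\\
D_{ij}(\eta)&=\int g_{ij}^\eta(x_i,x_j)\dd\eta(x).
\end{align*}
Kendall's $\tau$ of the pair $(i,j)$ is $\tau_{ij}=1-2D_{ij}(\mu)$. It is continuous under weak convergence of copulas, and $(\tau_{ij})$ is the \emph{Kendall matrix}. If the marginal densities of $\eta$ are at most $\theta$, then $g_{ij}^\eta$ is $\theta$-Lipschitz in each variable. Moreover, for $u<u'$ and $v<v'$,
\begin{equation}\label{eq:diff}
g^\eta_{ij}(u,v')+g^\eta_{ij}(u',v)-g^\eta_{ij}(u,v)-g^\eta_{ij}(u',v')=2\eta_{ij}([u,u']\times[v,v']).
\end{equation}
The lower tail dependence coefficient of the pair is $\lim_{u\downarrow0}C_{ij}(u,u)/u$. The upper one is obtained by the reflection $x\mapsto\mathbf 1-x$. Both vanish if $\mu$ has a bounded density.

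\begin{example}[see~\cite{Nelsen}]\label{ex:fr}
The Fr\'echet copula $\alpha M+(1-\alpha)\Pi$ has $\tau_{ij}=\alpha(\alpha+2)/3$. This equals $t$ when $\alpha=\alpha_t:=\sqrt{1+3t}-1$.
\end{example}

\subsection{Information measures}

Throughout, $f:(0,\infty)\to\mathbb R$ is strictly convex and continuously differentiable, $f(1)=0$, and $f$ satisfies the doubling condition
\begin{equation}\label{eq:doub}
|f(2y)|+|f(y/2)|\le \mathrm{const}\cdot(1+y+|f(y)|).
\end{equation}
Values at $0$ and $\infty$ are limits. The information of a copula is its $f$-divergence from $\Pi$,
\[
I(\mu)=\int f(c)\dd x+f'(\infty)\kappa(Q),\qquad \infty\cdot0=0 .
\]
It is convex and weakly lower semicontinuous~\cite[Section 2]{LMS}, and it is positive except at $\Pi$. Adding a multiple of $y-1$ to $f$ does not change $I$, so we normalize $f'(\infty)\in\{0,\infty\}$.

Let $G(s)$ be the solution $y$ of $f'(y)=-s$, with $G(s)=0$ for $s\ge-f'(0)$. If $f'(\infty)=\infty$, then $G$ is finite on $\mathbb R$. If $f'(\infty)=0$, then $f$ is decreasing, $G$ is finite on $(0,\infty)$, and we set $G(0)=\infty$. In both cases $G$ is continuous, strictly decreasing where positive, and $G(\infty)=0$.

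\begin{example}[Tsallis and R\'enyi entropies]
Let $f_q(y)=y^q-1$ for $q>1$, $f_1(y)=y\log y$, $f_0(y)=-\log y$, and $f_q(y)=(1-y^q)/q$ for the other $q<1$. For $q>0$, minimizing $I$ means maximizing the Tsallis, or equivalently the R\'enyi, entropy of order $q$. For $q<1$ we have $f_q'(\infty)=0$ and
\[
G(s)=s^{-p},\qquad p=\frac1{1-q}.
\]
\end{example}

\section{Tail dependence of minimum information copulas}

\subsection{Problem setting and notations}

We consider the following problems over all copulas on $Q$:
\begin{align*}
(\mathrm P)\quad&\text{Minimize } I(\mu)\ \text{ s.t. }\ \tau_{ij}=t_{ij}\ \ (i<j);\\
(\mathrm{RP})\quad&\text{Minimize } I(\mu)\ \text{ s.t. }\ \textstyle N^{-1}\sum_{i<j}\tau_{ij}\ge t;\\
(\mathrm{PP})\quad&\text{Minimize } \textstyle I(\mu)+\frac12\sum_{i<j}\lambda_{ij}D_{ij}(\mu).
\end{align*}
Our interest is in (P); the relaxed and penalized problems are tools. We use (RP) only for $f'(\infty)=0$ and $0<t<1$. We set $\lambda_{ji}=\lambda_{ij}$.

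The matrix $T=(t_{ij})$ is \emph{nondegenerate} if it is the Kendall matrix of a copula with $I<\infty$ and $\nu\ne0$. This includes the Kendall matrix of every copula with a density bounded above and away from zero. We always assume it in (P). All three problems then have solutions, by compactness. If $T$ is the Kendall matrix of a solution of (PP), then the solutions of (P) for $T$ are exactly the solutions of (PP) with that Kendall matrix.

\subsection{Mass transfer operations and the stationary condition}

Our first operation straightens a part of the mass.

\begin{lemma}\label{lem:re}
Let $0\le\eta\le\mu$, and let $\eta^*$ be the comonotone measure with the same univariate margins as $\eta$. Then
\[
D_{ij}(\mu-\eta+\eta^*)\le D_{ij}(\mu)-D_{ij}(\eta).
\]
Consequently, $\kappa$ is comonotone for every solution of (PP) with all $\lambda_{ij}>0$. For a solution of (RP), $\kappa$ is comonotone and the constraint is an equality.
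\end{lemma}

\begin{proof}
The Fr\'echet--Hoeffding bound gives $g_{ij}^{\eta^*}\le g_{ij}^\eta$. Since $D_{ij}(\eta^*)=0$, the left side is at most $D_{ij}(\mu-\eta)+2\int g^\eta_{ij}\dd(\mu-\eta)$, which is the right side.

The measure $\eta^*$ is singular, so the choice $\eta=\kappa$ leaves $I$ unchanged. It strictly decreases some $D_{ij}$ unless $\kappa$ is comonotone. This proves the claim for (PP). For (RP), observe in addition that a copula with slack in the constraint is improved by mixing it with $\Pi$.
\end{proof}

Our second operation reweights $\mu$ arbitrarily and then makes the margins uniform again. The latter step does not affect Kendall's $\tau$. This leads to the next lemma, whose proof is in Appendix~A.

\begin{lemma}[Stationary condition]\label{lem:st}
Let $\mu$ solve (P), (RP) or (PP). There are numbers $\lambda_{ij}$, which are the given ones for (PP) and are equal and nonnegative for (RP), and functions $a_i$ with Lipschitz constant $L_i=\sum_{j\neq i}|\lambda_{ij}|$, such that the potential
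\[
\varphi(x)=\sum_i a_i(x_i)+\sum_{i<j}\lambda_{ij}\,g^\mu_{ij}(x_i,x_j)
\]
has the following properties.
\begin{enumerate}
\item[(a)] $c=G(\varphi)$ a.e., and $\int G(\varphi)\dd x_{-i}\le1$ for every $i$ and every $x_i$.
\item[(b)] If $f'(\infty)=0$, then $\varphi\ge0$, $\varphi>0$ a.e., and $\kappa$ is concentrated on $\{\varphi=0\}$.
\item[(c)] If $f'(\infty)=0$, then for each $b>0$ there is a Lipschitz function $a_i^b$ with
\[
|a_i-a_i^b|\le b,\qquad (a_i^b)'(x_i)=\int_{\{\varphi>b\}}c\,\partial_i\varphi\dd x_{-i}\quad\text{a.e.}
\]
\end{enumerate}
\end{lemma}

Note that $\varphi$ is $2L_i$-Lipschitz in $x_i$. From now on we use the version $c=G(\varphi)$. For Shannon entropy, (a) and \eqref{eq:diff} say that log odds ratios are proportional to the enclosed mass. This is the continuous form of the constant pseudo log odds ratio in~\cite{SS1}.

\subsection{Main result 1: An integral test decides whether tail dependence can occur}

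Consider the condition
\begin{equation}\label{eq:C}
f'(\infty)=0\quad\text{and}\quad\int_1^\infty|f'(y)|^{d-1}\dd y<\infty .
\end{equation}
For $f_q$ it is equivalent to $q<(d-2)/(d-1)$. When $f'(\infty)=0$, Fubini's theorem gives
\[
(d-1)\int_0^1G(s)s^{d-2}\dd s=\int_0^\infty\min\{1,|f'(y)|\}^{d-1}\dd y,
\]
so \eqref{eq:C} means that $G(s)s^{d-2}$ is integrable at zero. The following estimate is the main step.

\begin{lemma}\label{lem:sc}
Let $f'(\infty)=0$ and $\lambda>0$, and let $\mu$ solve (PP) with all $\lambda_{ij}\in[\lambda,2\lambda]$. For $0<r\le1$ define
\[
c^r=G(\max\{\varphi,\lambda r\}),\qquad \theta(r)=\max_i\sup_{x_i}\int c^r\dd x_{-i}.
\]
Then, with $K$ depending only on $d$,
\begin{equation}\label{eq:sc}
\theta(r)\le K\int_{r/4}^1G(\lambda s)s^{d-2}\dd s,\qquad C_{ij}(u,u)\ge(1-\theta(r))u-2r .
\end{equation}
\end{lemma}

\begin{proof}
Split $\mu=\nu^r+\kappa^r$ with $\nu^r=c^r\dd x$. The marginal distribution functions $F_i$ of $\kappa^r$ have slopes in $[1-\theta(r),1]$ and a common range.

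\emph{Step 1: $\kappa^r$ is almost comonotone.} Fix $i\ne j$ and a level $b$. The sets
\[
E=\{F_i(x_i)\le b<F_j(x_j)\},\qquad E'=\{F_j(x_j)\le b<F_i(x_i)\}
\]
have the same $\kappa^r$-mass $m$. Every point of $E$ is discordant in $(i,j)$ with every point of $E'$. Apply Lemma~\ref{lem:re} to the restriction of $\kappa^r$ to $E\cup E'$. The penalty decreases by at least $\lambda m^2$. Where $c>c^r$ we have $c^r=G(\lambda r)$, so convexity gives $f(c^r)-f(c)\le\lambda r(c-c^r)$. Hence $I$ increases by at most $2\lambda rm$. Optimality gives $m\le2r$.

If $F_i(u)\le F_j(v)$, then $g^{\kappa^r}_{ij}(u,v)=F_j(v)-F_i(u)+2\kappa^r\{x_i\le u,\,x_j>v\}$. Up to a null set, the last set lies in $E$ for $b=F_i(u)$. The other case is symmetric, so
\begin{equation}\label{eq:flux}
0\le g_{ij}^{\kappa^r}(u,v)-|F_i(u)-F_j(v)|\le4r .
\end{equation}
Taking $v=u$ gives $\kappa^r\{x_i\le u,\,x_j\le u\}\ge\min\{F_i(u),F_j(u)\}-2r$. This proves the second inequality in \eqref{eq:sc}.

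\emph{Step 2: the sublevel set of $\varphi$ is thin.} Write $g^\mu_{ij}=g_{ij}^{\kappa^r}+g_{ij}^{\nu^r}$, and use \eqref{eq:flux} and Lemma~\ref{lem:st}(c) with $b=\lambda r$. We obtain
\[
\Big|\varphi(x)-\sum_{i<j}\lambda_{ij}|F_i(x_i)-F_j(x_j)|-S(x)\Big|\le K\lambda r,
\]
where $S=\sum a_i^{\lambda r}+\sum\lambda_{ij}g_{ij}^{\nu^r}$ is $K\lambda\theta(r)$-Lipschitz. Suppose $\theta(r)\le\theta_0$, for a small $\theta_0$ depending only on $d$. Fix $i$ and $x_i$, and define $z\in Q$ by $F_j(z_j)=F_i(x_i)$ for all $j$. Since $\varphi(z)\ge0$, on this slice
\[
\varphi(x)\ge\varphi(x)-\varphi(z)\ge\lambda(1-\theta_0-K\theta_0)\|x-z\|_1-K\lambda r\ge\tfrac\lambda2\|x-z\|_1-K\lambda r .
\]
Thus every slice of $\{\varphi\le\lambda r\}$ has volume at most $Kr^{d-1}$.

\emph{Step 3: induction over scales.} Put $k(r)=\int_{r/2}^1G(\lambda s)s^{d-2}\dd s$. We have $c^{r/2}-c^r\le G(\lambda r/2)1_{\{\varphi\le\lambda r\}}$. By Step~2 and the monotonicity of $G$, there is $K_1=K_1(d)$ such that
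\[
\theta(r/2)-\theta(r)\le K_1\{k(r/2)-k(r)\}\quad\text{whenever }\theta(r)\le\theta_0,
\]
and also $\theta(1)\le G(\lambda)\le K_1k(1)$. By induction, $\theta(2^{-n})\le K_1k(2^{-n})$ as long as the right side is at most $\theta_0$. For the remaining $n$ we have $\theta(2^{-n})\le1\le K_1k(2^{-n})/\theta_0$. As $\theta$ is nonincreasing, the first inequality in \eqref{eq:sc} follows.
\end{proof}

\begin{theorem}\label{thm:1}
Let $d\ge2$, and let $f$ be as in Section~2.2.
\begin{enumerate}
\item[(i)] If \eqref{eq:C} fails, then for every nondegenerate $T$, every solution of (P) has a bounded continuous density. In particular, all its tail dependence coefficients vanish.
\item[(ii)] If \eqref{eq:C} holds, then for every $\varepsilon\in(0,1)$ there is a nondegenerate $T$ for which every solution of (P) has a comonotone singular part and satisfies
\[
\mu([0,u]^d)\ge(1-\varepsilon)u,\qquad \mu([1-u,1]^d)\ge(1-\varepsilon)u\qquad(0\le u\le1).
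\]
One may take the Kendall matrix of any solution of (PP) with all $\lambda_{ij}\in[\lambda,2\lambda]$ and $\lambda$ large enough.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $f'(\infty)=\infty$, then $\kappa=0$ and $G(\varphi)$ is continuous on $Q$. Let $f'(\infty)=0$, and suppose $\varphi(z)=0$. For some $L>0$, Lemma~\ref{lem:st}(a) gives
\[
1\ge\int G(\varphi(z_1,y))\dd y\ge\int_{[0,1]^{d-1}}G(L|y-z_{-1}|)\dd y\ge\mathrm{const}\int_0^{1/2}G(Ls)s^{d-2}\dd s=\infty .
\]
Hence $\min\varphi>0$, so $\kappa=0$ and $c$ is continuous.

(ii) Letting $r\downarrow0$ in Lemma~\ref{lem:sc}, we get
\begin{equation}\label{eq:small}
\max_i\sup\nu_i\le K\int_0^1G(\lambda s)s^{d-2}\dd s .
\end{equation}
By \eqref{eq:C} and dominated convergence, the right side is at most $\varepsilon$ for large $\lambda$. Then $\sigma_i\ge1-\varepsilon$. Since $\kappa$ is comonotone,
\[
\kappa([0,u]^d)=\min_i\int_0^u\sigma_i\ge(1-\varepsilon)u,
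\]
and likewise at the opposite corner. Since $\kappa\neq0$, the potential has a zero, and $c>0$ near it. So the Kendall matrix $T$ of $\mu$ is nondegenerate. Every solution of (P) for $T$ solves (PP), and therefore satisfies the same bounds.
\end{proof}

\subsection{Main result 2: The Tsallis solution is unique when the dependence is strong}

Once every $\sigma_i$ is positive, the singular part supplies coordinates in which the marginal constraints disappear.

\begin{lemma}\label{lem:co}
Let $f=f_q$ with $q<(d-2)/(d-1)$, and let $\mu$ be as in Lemma~\ref{lem:st} with all $\lambda_{ij}>0$. Suppose that $\kappa$ is comonotone and $\min_i\inf\sigma_i>0$. Put
\[
\alpha=\kappa(Q),\qquad s_i=\frac1\alpha\int_0^{x_i}\sigma_i,\qquad w_i=\frac{\mathrm dx_i}{\mathrm ds_i}=\frac{\alpha}{\sigma_i}.
\]
In the coordinates $s$, the measure $\mu$ becomes $\alpha M+\rho$, where
\begin{equation}\label{eq:fix}
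\rho=\Big(\sum_{i<j}\lambda_{ij}m_{ij}\Big)^{-p}\prod_iw_i,\qquad w_i=\alpha+\rho_i,\qquad m_{ij}=\alpha|s_i-s_j|+2\rho_{ij}(\Delta).
\end{equation}
Here $\Delta$ is the triangle with vertices $(s_i,s_i)$, $(s_i,s_j)$, $(s_j,s_j)$. Moreover, the $\sigma_i$ are continuous. The lower and upper tail dependence coefficients of the pair $(i,j)$ are $\min\{\sigma_i(0),\sigma_j(0)\}$ and $\min\{\sigma_i(1),\sigma_j(1)\}$.
\end{lemma}

\begin{proof}
The change of variables gives $\rho=c\prod w_i$ and $w_i=\alpha+\rho_i$. We must show $\varphi=\sum\lambda_{ij}m_{ij}$.

Letting $b\downarrow0$ in Lemma~\ref{lem:st}(c) gives $a_i'=\int c\,\partial_i\varphi\dd x_{-i}$ a.e. Given $x_i=u$, the law of $x_j$ is $\nu_{ij}(u,v)\dd v+\sigma_i(u)\delta_{\gamma_j(u)}$, where $\gamma(u)$ is the point of the support of $\kappa$ with $i$th coordinate $u$. Hence, almost everywhere,
\[
\partial_ug^\mu_{ij}(u,v)=\int\sgn(v'-v)\,\nu_{ij}(u,v')\dd v'+\sigma_i(u)\sgn(\gamma_j(u)-v).
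\]
The first term integrates to zero against $\nu_{ij}(u,v)\dd v$, by antisymmetry. Therefore
\[
a_i'(u)=\nu_i(u)a_i'(u)+\sigma_i(u)\sum_{j\ne i}\lambda_{ij}\int\sgn(\gamma_j(u)-v)\,\nu_{ij}(u,v)\dd v .
\]
Divide by $\sigma_i=1-\nu_i$ and integrate. Up to a constant,
\[
a_i=\sum_{j\ne i}\lambda_{ij}\int1_{\{s_i'\le s_i\}}\sgn(s_i'-s_j')\dd\rho(s').
\]
Since $g^\kappa_{ij}=\alpha|s_i-s_j|$, we find $\varphi=\mathrm{const}+\sum_{i<j}\lambda_{ij}\{\alpha|s_i-s_j|+\int k_{ij}\dd\rho(s')\}$, with
\[
k_{ij}=1_{\{(s_i'-s_i)(s_j'-s_j)<0\}}+\sgn(s_i'-s_j')\big(1_{\{s_i'\le s_i\}}-1_{\{s_j'\le s_j\}}\big).
\]
Outside a null set, $k_{ij}=2$ if $s_i<s_i'<s_j'<s_j$ or $s_j<s_j'<s_i'<s_i$, and $k_{ij}=0$ otherwise. The constant is zero because $\varphi$ vanishes on the support of $\kappa$. This proves \eqref{eq:fix}.

On the slice $x_i=u$ we now have $\varphi(x)\ge\mathrm{const}\cdot\|x-\gamma(u)\|_1$. Since $p<d-1$, the restrictions of $c$ to these slices are uniformly integrable. It follows that $\nu_i$ is continuous and that $\nu_{ij}([0,u]^2)=o(u)$. Also $\kappa_{ij}([0,u]^2)=\min\{\int_0^u\sigma_i,\int_0^u\sigma_j\}$. This gives the lower coefficient, and the upper one is found in the same way.
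\end{proof}

We say that $\mu$ has the \emph{diagonal form} if it is exchangeable and invariant under $x\mapsto\mathbf1-x$, its singular part is the image of $\sigma(u)\dd u$ under $u\mapsto(u,\dots,u)$ for a continuous $\sigma>0$, and
\begin{equation}\label{eq:form}
c(x)=\Big\{\lambda\sum_{i<j}\mu_{12}([x_i,x_j]^2)\Big\}^{-p}
\end{equation}
for some $\lambda>0$. Here $[u,v]$ is the interval between $u$ and $v$. A copula in Lemma~\ref{lem:co} with these two symmetries and equal $\lambda_{ij}$ has this form, because $m_{ij}$ is then the mass of the square $[x_i,x_j]^2$. All its tail dependence coefficients equal $\sigma(0)$.

\begin{theorem}\label{thm:2}
Let $f=f_q$ with $q<(d-2)/(d-1)$. There are $t_0<1$ and an open set $\mathcal T\subset\mathbb R^N$ of nondegenerate Kendall matrices, containing $t_{ij}\equiv t$ for all $t\in(t_0,1)$, with the following properties.
\begin{enumerate}
\item[(i)] For $T\in\mathcal T$, (P) has a unique solution. All its tail dependence coefficients exist and are at least $3/4$.
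\item[(ii)] For $t_{ij}\equiv t\in(t_0,1)$, this solution has the diagonal form and is also the unique solution of (RP). With $R(x)=\sum_{i<j}|x_i-x_j|$, its tail dependence coefficient is
\[
1-\frac{N\int R(0,y)^{-p}\dd y}{4\int R(x)^{1-p}\dd x}\,(1-t)+O((1-t)^2)\qquad(t\to1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda_{ij}\in[\lambda,2\lambda]$. By \eqref{eq:small}, every solution of (PP) has $\nu_i\le\theta:=K\lambda^{-p}$, where now $K=K(q,d)$. Choose $\lambda_0$ so that $\theta\le1/4$ and $(10p+6d)\theta<1$ for $\lambda\ge\lambda_0$. Lemma~\ref{lem:co} applies. It shows that the tail dependence coefficients are at least $3/4$, and
\[
\tfrac12\le w_i\le2,\qquad\rho_i=\nu_iw_i\le2\theta,\qquad\tfrac12|s_i-s_j|\le m_{ij}\le2|s_i-s_j| .
\]

Take two solutions, each in its own coordinates $s$. By these bounds and \eqref{eq:fix}, $\varepsilon=\operatorname{ess\,sup}|\log(\rho/\tilde\rho)|$ is finite. Corresponding integrals of $\rho$ and $\tilde\rho$ differ by at most $\varepsilon$ times the larger of the two. Hence
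\[
|\alpha-\tilde\alpha|\le\theta\varepsilon,\qquad|w_i-\tilde w_i|\le3\theta\varepsilon,\qquad|m_{ij}-\tilde m_{ij}|\le5\theta\varepsilon|s_i-s_j| .
\]
Inserting these in \eqref{eq:fix} gives $\varepsilon\le(10p+6d)\theta\varepsilon$, so $\varepsilon=0$. As $\mu$ is the copula of $\alpha M+\rho$, the solution of (PP) is unique.

On the open set $\{\min\lambda_{ij}>\lambda_0,\ \max\lambda_{ij}<2\min\lambda_{ij}\}$, consider the map from $(\lambda_{ij})$ to the Kendall matrix of this solution. It is continuous, by compactness, lower semicontinuity and uniqueness. It is also injective. Indeed, $T$ determines $\mu$ as the unique solution of (P), $\mu$ determines $\varphi=c^{-1/p}$, and $\varphi$ determines $\lambda_{ij}$ through \eqref{eq:diff}. By invariance of domain, the image $\mathcal T$ is open. This proves (i).

If $\lambda_{ij}\equiv\lambda$, uniqueness gives both symmetries, so $\mu$ has the diagonal form. Let $t<1$ be its common Kendall's $\tau$. Any other copula feasible for (RP) has no larger penalty, and hence strictly larger information.

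Put $k=\lambda^{-p}$. We have $\sigma=1-O(k)$ and $\mu_{12}([u,v]^2)=|u-v|(1+O(k))$. So \eqref{eq:form} gives $c=kR^{-p}(1+O(k))$, and
\begin{align*}
\frac{1-t}2&=2\int g^\kappa_{12}\dd\nu+D_{12}(\nu)=\frac{2k}N\int R^{1-p}\dd x+O(k^2),\\
1-\sigma(0)&=k\int R(0,y)^{-p}\dd y+O(k^2).
\end{align*}
Thus $t\to1$ exactly when $\lambda\to\infty$, and by continuity all $t$ near $1$ occur. Eliminating $k$ proves (ii).
\end{proof}

\begin{example}
For $d=3$ the factor in front of $1-t$ is $(3-p)(4-p)/\{8(2-p)\}$. With $q=1/3$, the tail dependence coefficient is $1-\frac{15}{16}(1-t)+O((1-t)^2)$. With the same entropy and the same $t$, the bivariate solution has coefficient zero.
\end{example}

\subsection{Main result 3: Any positive Kendall's $\tau$ gives tail dependence in high dimensions}

When the dimension is large, the dependence need not be strong, and $q$ may be arbitrarily close to the Shannon value.

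\begin{theorem}\label{thm:3}
Fix $q<1$ and $t\in(0,1)$, and let $f=f_q$. There are $d_0$ and $K$, depending only on $q$ and $t$, such that the following holds for $d\ge d_0$. Problem (P) with $t_{ij}\equiv t$ has a unique solution, which is also the unique solution of (RP). It has the diagonal form, and
\[
\sup|\sigma-\alpha_t|\le K/d,\qquad\sup|\nu_{12}-(1-\alpha_t)|\le K/d .
\]
In particular, all its tail dependence coefficients equal $\sqrt{1+3t}-1+O(1/d)$.
\end{theorem}

The proof is in Appendix~B. It shows that the potential concentrates around its mean, so that the bivariate margins of $\nu$ are almost uniform and the dependence has to be carried by $\kappa$. The bivariate margins of $\mu$ therefore converge to the Fr\'echet copula of Example~\ref{ex:fr}.

\section{The comparison with MICK}

Table~\ref{tab} evaluates \eqref{eq:C} for common information measures. This section relates the new solutions to MICK in three further ways.

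\begin{table}[h]
\centering
\caption{Dimensions in which some nondegenerate Kendall matrix yields tail dependence}\label{tab}
\begin{tabular}{ll}
\toprule
Information measure&Dimensions\\\midrule
Shannon (as in MICK); Tsallis and R\'enyi with $q>1$&none\\
Tsallis and R\'enyi with $0<q<1$&$d>1+1/(1-q)$\\
Squared Hellinger distance ($q=1/2$)&$d\ge4$\\
Burg ($q=0$); Jensen--Shannon divergence&$d\ge3$\\
$q<0$, including Neyman's $\chi^2$&$d\ge2$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Checkerboard copulas}

MICK is defined on a grid, where singular parts cannot occur. They nevertheless appear as the grid is refined.

\begin{proposition}
Let $f'(\infty)=0$ and $t\in(0,1)$. For large $n$, let $\mu_n$ solve (RP) among checkerboard copulas with $n^d$ cells. Every weak limit point of $(\mu_n)$ solves (RP). In particular, $\mu_n$ converges to the tail dependent solution in the settings of Theorem~\ref{thm:2}(ii) and Theorem~\ref{thm:3}.
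\end{proposition}

\begin{proof}
Let $\mu$ solve (RP). By Lemma~\ref{lem:re} with $\eta=\varepsilon\mu$, the copula $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon M$ satisfies the constraint strictly. So do its checkerboard approximations for large $n$, and by Jensen's inequality their information is at most $I(\mu^\varepsilon)$. By \eqref{eq:doub}, $I(\mu^\varepsilon)\to I(\mu)$ as $\varepsilon\to0$. Hence $\limsup I(\mu_n)\le I(\mu)$, and lower semicontinuity finishes the proof.
\end{proof}

\subsection{Weak dependence}

In a fixed dimension, weak dependence never causes condensation. Under \eqref{eq:C} there is thus a phase transition as the Kendall matrix varies.

\begin{proposition}
For each $f$ and $d$, if all $|t_{ij}|$ are small enough, every solution of (P) has a bounded density.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:1}(i) we may assume $f'(\infty)=0$. Let $T\to0$. The density $1+\frac92\sum_{i<j}t_{ij}(1-2x_i)(1-2x_j)$ is feasible, so the solutions satisfy
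\[
I(\mu)=\int\{f(c)-f'(1)(c-1)\}\dd x+|f'(1)|\,\kappa(Q)\to0 .
\]
Thus $\mu\to\Pi$ in total variation, and $\varphi\to-f'(1)>0$ in measure. Applying \eqref{eq:diff} to the second differences of $\varphi$ shows that $\lambda_{ij}\to0$. The Lipschitz constant of $\varphi$ then tends to zero, so $\varphi\to-f'(1)$ uniformly. Lemma~\ref{lem:st} gives the claim.
\end{proof}

\subsection{Bivariate tails at a finite level}

The tail dependence in~\cite{SS1} was measured at the levels $u=0.05$ and $u=0.01$. At finite levels, Tsallis entropy helps even in two dimensions.

\begin{proposition}
Let $d=2$ and $0\le q<1/2$, and let $\mu$ solve (PP) for $f_q$ with $\lambda=\lambda_{12}\ge1$. If $\tau$ is its Kendall's $\tau$, then for $u,r\in(0,1]$,
\[
\frac{C(u,u)}u\ge1-K(1-\tau)\int_{r/4}^1s^{-p}\dd s-\frac{2r}u,\qquad K=K(q).
\]
\end{proposition}

\begin{proof}
If $\min\varphi>1$, then $\kappa=0$ and $c<1$, which is impossible. So $\varphi\le1+4\lambda\le5\lambda$. Since $g^\mu_{12}(u,v)\ge|u-v|$, we get $(1-\tau)/2\ge(5\lambda)^{-p}/3$. Insert this bound on $\lambda^{-p}$ in Lemma~\ref{lem:sc}.
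\end{proof}

Let $\tau\to1$ along such solutions. For $0<q<1/2$, we obtain $C(u,u)/u\to1$ whenever $u\gg(1-\tau)^{(1-q)/q}$. For $q=0$, it suffices that $(1-\tau)\log(1/u)\to0$. The Frank copula has density $O(1/(1-\tau))$, so its ratio tends to $0$ whenever $u\ll1-\tau$. There is therefore a range of levels at which the Tsallis solution looks fully tail dependent and the Shannon solution looks tail independent.

\section{Discussion}

Whether Kendall's $\tau$ alone can account for tail dependence is decided by the information measure and the dimension together. For Shannon entropy it never can, as the experiment in~\cite{SS1} suggested. For every Tsallis entropy of order $q<1$ it can, provided there are enough variables.

Several questions are left open. For fixed $d$, we have proved uniqueness only on the set $\mathcal T$ of Theorem~\ref{thm:2} and in the range of Theorem~\ref{thm:3}. We do not know whether tail dependence sets in at a single critical value of a common Kendall's $\tau$. We have not described all Kendall matrices that produce it, and the constants $t_0$ and $d_0$ have not been optimized.

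\appendix

\section{Proof of Lemma~\ref{lem:st}}

\emph{Removing the marginal constraints.} Let $\mu'$ be a probability measure whose absolutely continuous part has density $c'$, with no singular part if $f'(\infty)=\infty$. Suppose its marginal densities $w_i$ are bounded above and away from zero, and put $W=\prod w_i(x_i)$. The copula of $\mu'$ has the same $D_{ij}$ as $\mu'$, and its information is
\[
J(\mu')=\int Wf(c'/W)\dd x .
\]
Hence $\mu$ remains a minimizer among such measures when $I$ is replaced by $J$. We regard the total mass as one more constraint.

\emph{Derivatives.} Take $\mu'=(1+h)\mu$ with $h$ bounded and small. Then $w_i-1$ is the conditional mean of $h$ given $x_i$. By \eqref{eq:doub} and convexity,
\[
|f(by)|+y|f'(by)|\le\mathrm{const}\cdot(1+y+|f(y)|)\qquad\text{for $b$ near $1$}.
\]
So $J$ is continuously differentiable along finite-dimensional families of $h$. Its derivative at $h=0$ is
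\[
\int\Big\{f'(c)+\sum_iH_i(x_i)\Big\}h\dd\mu,\qquad H_i=\int\{f(c)-cf'(c)\}\dd x_{-i}.
\]
Here $f'(c)$ is read as $0$ on $\kappa$, and $cf'(c)$ as $0$ where $c=0$. The derivatives of $D_{ij}$ and of the mass are $2\int g^\mu_{ij}h\dd\mu$ and $\int h\dd\mu$.

\emph{Independence of the constraints.} A solution of (P) or (RP) has $\nu\ne0$. Indeed, a singular copula has information $\infty$ if $f'(\infty)=\infty$. If $f'(\infty)=0$, it has information $f(0)$, which exceeds that of any copula with $I<\infty$ and $\nu\ne0$. Such a copula is feasible, by nondegeneracy or by Example~\ref{ex:fr}.

Suppose that $\gamma+\sum\lambda_{ij}g^\mu_{ij}=0$ $\mu$-a.e., and fix $i<j$. By Fubini's theorem we can fix the other coordinates so that this identity and $\nu_{ij}>0$ both hold on a planar set of positive measure. Near a density point of that set, there is a rectangle which has its four corners in the set and meets it in positive measure. Equation \eqref{eq:diff} then gives $\lambda_{ij}=0$. So $1$ and the $g_{ij}^\mu$ are linearly independent.

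\emph{Multipliers.} Fix finitely many bounded $h$ on whose span the derivative of the constraints is invertible. Apply the Lagrange (for (RP), Karush--Kuhn--Tucker) rule after adjoining any further $h$. The multipliers do not depend on the adjoined function, so
\[
f'(c)+\varphi=0\quad\mu\text{-a.e.},\qquad a_i=H_i+\gamma/d,
\]
where $\gamma$ is the multiplier of the mass.

If $B=\{c=0\}$ has positive measure, then $f(0)<\infty$. For $B'\subset B$, add $\varepsilon1_{B'}\dd x$ to $\mu$, and restore the constraints by some $h=O(\varepsilon)$ using the implicit function theorem. The right derivative of the objective is $\int_{B'}(f'(0)+\varphi)\dd x$, possibly $-\infty$, and it must be nonnegative. So $\varphi\ge-f'(0)$ a.e.\ on $B$. Therefore $c=G(\varphi)$ a.e. If $f'(\infty)=0$, we also get $\varphi>0$ a.e.\ and $\varphi=0$ $\kappa$-a.e.

\emph{Lipschitz continuity.} It suffices to treat $a_1$. We claim that if $f'(\infty)=0$, then $\nu_1(u)=1$ for a.e.\ $u$ such that $\operatorname{ess\,inf}\varphi(u,\cdot)>0$. The margins of $\kappa$ are absolutely continuous. So at $\kappa$-a.e.\ $z$ we have $\varphi(z)=0$, and each $a_j$ is approximately continuous at $z_j$. Then $\operatorname{ess\,inf}\varphi(z_1,\cdot)\le0$, which proves the claim. If $f'(\infty)=\infty$, then $\nu_1=1$ a.e.\ anyway.

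Take $u,u'$ outside the exceptional null sets, and suppose $a_1(u)>a_1(u')+L_1|u-u'|$. Then $\varphi(u,\cdot)\ge\varphi(u',\cdot)+\varepsilon$ for some $\varepsilon>0$, and so $\nu_1(u)=1$. As $G$ is strictly decreasing where positive, $\nu_1(u')>1$, a contradiction. Thus each $a_i$ has an $L_i$-Lipschitz version. Passing to it changes $\varphi$ only on a set that is null for both $\mu$ and Lebesgue measure. Continuity and Fatou's lemma now give (a) and (b).

\emph{Proof of (c).} The function $\Gamma(s)=f(G(s))+sG(s)=\inf_y\{f(y)+sy\}$ has derivative $G$. We have shown that $a_i=\gamma/d+\int\Gamma(\varphi)\dd x_{-i}$ a.e. Put
\[
a_i^b=\gamma/d+\int\Gamma(\max\{\varphi,b\})\dd x_{-i}.
\]
It is Lipschitz and has the stated derivative. Since $0\le\Gamma(\max\{\varphi,b\})-\Gamma(\varphi)\le bG(\varphi)$, part (a) gives $|a_i-a_i^b|\le b$ a.e., and hence everywhere. \qed

\section{Proof of Theorem~\ref{thm:3}}

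Below, $K$ and all implied constants depend only on $q$ and $t$, and $d$ is large. Let $\mu$ solve (RP), and write its multipliers as $\lambda_{ij}=\Lambda/N$. Then $\varphi$ is $(4\Lambda/d)$-Lipschitz in each coordinate.

\emph{Step 1: concentration of the potential.} Apply \eqref{eq:diff} to $\varphi(x)+\varphi(x')-\varphi(x\wedge x')-\varphi(x\vee x')$. Since $\varphi\ge0$,
\begin{equation}\label{eq:two}
\varphi(x)+\varphi(x')\ge\frac{2\Lambda}N\sum\mu_{ij}([x_i,x_i']\times[x_j,x_j']),
\end{equation}
where the sum is over the pairs $i<j$ in which $x$ and $x'$ are discordant. Integrate over $x$ and $x'$, and put $\bar\varphi=\int\varphi\dd x$. By Jensen's inequality and the uniformity of the margins,
\[
\bar\varphi\ge\frac{2\Lambda}N\sum_{i<j}\int u(1-u)v(1-v)\dd\mu_{ij}(u,v)\ge2e^{-4}\Lambda .
\]
So $\psi=\varphi/\bar\varphi$ has mean one, is $(K/d)$-Lipschitz in each coordinate, and is at most $K$.

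In Steps 1 to 3, a slice fixes two coordinates. On every slice, $\psi$ has mean $1+O(1/d)$. By the Efron--Stein and bounded differences inequalities~\cite{BLM}, its variance there is $O(1/d)$, and $\{\psi<1/2\}$ has volume at most $e^{-d/K}$.

Write $c=\beta_0\psi^{-p}$. Jensen's inequality gives $\beta_0\le1$. Let $b\le e^{-d/K}$ be the volume of $\{\psi<1/2\}$ in $Q$. Comparing $\mu$ with the Fr\'echet copula, and using Jensen's inequality on this set,
\[
f(1-\alpha_t)\ge I(\mu)\ge(1-b)f(2^p\beta_0)+bf(1/b).
\]
The last term, read as zero if $b=0$, tends to zero with $b$. Hence $\beta_0\ge1/K$, and so $c\ge1/K$.

\emph{Step 2: small values of the potential.} We claim that on every slice,
\begin{equation}\label{eq:neg}
\int_{\{\psi<1/2\}}\psi^{-p}\le e^{-d/K}.
\end{equation}
If $\Lambda\le\bar\varphi/8$, the set is empty, because the oscillation of $\varphi$ is at most $4\Lambda$. Otherwise, \eqref{eq:two} and $c\ge1/K$ give
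\[
\psi(x)+\psi(x')\ge\frac{\|(x-x')_+\|_1\,\|(x-x')_-\|_1}{Kd^2}.
\]
Two points of $\{\psi\le r\}$ with the same coordinate sum are therefore within $\ell^1$-distance $Kd\sqrt r$. Parametrize the slice by the sum and $d-3$ of the free coordinates. The volume of $\{\psi\le r\}$ in the slice is at most
\[
d\,\frac{(2Kd\sqrt r)^{d-3}}{(d-3)!}\le d\,(K_1r)^{(d-3)/2},\qquad K_1=K_1(q,t).
\]
Use this bound on dyadic ranges of $\psi$ below $1/(4K_1)$, and the bound $e^{-d/K}$ above that value. This proves \eqref{eq:neg}.

\emph{Step 3: condensation.} Where $\psi\ge1/2$, we have $\psi^{-p}=1-p(\psi-1)+O((\psi-1)^2)$. By Steps 1 and 2, $\nu_{ij}=\beta_0+O(1/d)$ uniformly. With $\beta=\nu(Q)$ and $\alpha=1-\beta$, it follows that
\[
\nu_{ij}=\beta+O(1/d),\qquad\sigma_i=\alpha+O(1/d).
\]
Since $\kappa$ is comonotone, $C_{ij}(u,v)=\alpha\min\{u,v\}+\beta uv+O(1/d)$. Kendall's $\tau$ is Lipschitz in the uniform norm of the copula, so $\tau_{ij}=\alpha(\alpha+2)/3+O(1/d)$. The constraint is an equality, whence $\alpha=\alpha_t+O(1/d)$.

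In particular $\kappa\ne0$. So $\varphi$ is not constant, and $\Lambda>0$. Lemma~\ref{lem:co} applies, with
\[
w_i=1+O(1/d),\qquad\rho_{ij}=\beta+O(1/d).
\]

\emph{Step 4: uniqueness.} Put $\Psi=N^{-1}\sum_{i<j} m_{ij}$, and define
\[
A_{ij}(s_i,s_j)=\int\Psi^{-p}\prod_{l\ne i,j}w_l\dd s_l,\qquad A=\iint A_{ij}w_iw_j,\qquad r_{ij}=\frac{A_{ij}}A,\qquad r_i=\int r_{ij}w_j\dd s_j .
\]
Equation \eqref{eq:fix} gives
\begin{equation}\label{eq:r}
\rho_{ij}=\beta r_{ij}w_iw_j,\qquad w_i=\frac{1-\beta}{1-\beta r_i}.
\end{equation}

Take two solutions, each in its own coordinates. Denote differences by $\delta$, and let $\varepsilon=\max_{i<j}\|\delta\rho_{ij}\|_\infty$. Then $|\delta\beta|\le\varepsilon$, $|\delta w_i|\le2\varepsilon$ and $\int\delta w_i=0$. Also $|\delta\Psi|\le K\varepsilon$, and $\delta\Psi$ is $(K\varepsilon/d)$-Lipschitz in each coordinate. Interpolate linearly between the two pairs $(\Psi,w)$, define $A_{ij}$, $A$ and $r_{ij}$ by the same formulas, and denote the derivative along the path by a dot.

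Along the path, $\Psi$ is $(K/d)$-Lipschitz in each coordinate, $\prod_{l\neq i,j} w_l\le K$, and $V/K\le\Psi\le K$. Here $V$ is the average of $|s_l-s_{l'}|$ over the pairs that avoid $i$ and $j$. It is also the average, over all matchings of size $n=\lfloor(d-2)/2\rfloor$, of means of $n$ independent terms. By Jensen's inequality and the inequality of arithmetic and geometric means,
\[
\int V^{-2p-2}\dd s\le\Big(\iint|u-v|^{-(2p+2)/n}\dd u\dd v\Big)^n\le K .
\]
Hence $1/K\le A_{ij}\le K$, and the oscillation of $A_{ij}$ is $O(1/d)$. Next,
\[
\dot A_{ij}=\int\big(\Psi^{-p}Z-p\Psi^{-p-1}\delta\Psi\big)\prod_{l\ne i,j}w_l\dd s_l,\qquad Z=\sum_{l\ne i,j}\frac{\delta w_l}{w_l}.
\]
Under the product measure, $Z$ is a sum of independent centred terms, so its $L^2$ norm is $O(\varepsilon\sqrt d)$. Changing $(s_i,s_j)$ changes $\Psi$ by $O(1/d)$ and $\delta\Psi$ by $O(\varepsilon/d)$. By the Cauchy--Schwarz inequality, $\dot A_{ij}=O(\varepsilon\sqrt d)$, while its oscillation is only $O(\varepsilon/\sqrt d)$.

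The derivative of $w_iw_j$ has integral zero, so $\dot A=\iint\dot A_{ij}w_iw_j+O(\varepsilon/d)$. Consequently $r_{ij}=1+O(1/d)$ and
\[
\dot r_{ij}=\frac{\dot A_{ij}-\dot A}A-\frac{(A_{ij}-A)\dot A}{A^2}=O(\varepsilon/\sqrt d).
\]
Thus $\delta r_{ij}$ and $\delta r_i$ are $O(\varepsilon/\sqrt d)$. The derivative of $(1-\beta)/(1-\beta r)$ in $\beta$ is $O(1/d)$ when $r=1+O(1/d)$. So \eqref{eq:r} yields
\[
\delta w_i=O(\varepsilon/\sqrt d),\qquad\delta\rho_{ij}=\delta\beta+O(\varepsilon/\sqrt d).
\]
Finally, $D_{ij}(\mu)=2\alpha\iint|u-v|\rho_{ij}(u,v)\dd u\dd v+D_{ij}(\rho)$. Therefore
\[
\delta D_{ij}=\Big(\frac{2\alpha}3-\frac{2\beta}3+\beta\Big)\delta\beta+O(\varepsilon/\sqrt d)=\frac{1+\alpha}3\,\delta\beta+O(\varepsilon/\sqrt d).
\]
Both solutions satisfy the constraint with equality, so $\sum\delta D_{ij}=0$. This gives $\delta\beta=O(\varepsilon/\sqrt d)$, and then $\varepsilon\le K\varepsilon/\sqrt d$. Hence $\varepsilon=0$ for large $d$. The two solutions have the same $\beta$, $w$ and $\Psi$. By \eqref{eq:fix} they have the same $\rho$, and so they coincide.

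By uniqueness, $\mu$ is exchangeable and invariant under $x\mapsto\mathbf1-x$. So it has the diagonal form, and $\tau_{ij}\equiv t$. Every copula feasible for (P) with $t_{ij}\equiv t$ is feasible for (RP), so $\mu$ is also the unique solution of (P). The stated estimates were obtained in Step~3. \qed

\end{document}
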